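# Cosmic Minimum Hair via Dual Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the fate of inflation in flat homogeneous (Bianchi I) universes containing any number of scalar and gauge fields with positive exponential potentials and couplings. The answer is given by a maximum-margin problem in a Minkowski space. If its solution accelerates, then every expanding universe approaches it, and the anisotropy tends to the least value that the energies of the fields allow. This proves a precise form of the cosmic minimum-hair conjecture of Yamamoto, Watanabe and Soda, previously supported by linear stability and numerics. For potentials of moderate slope, convergence extends to all Bianchi types I–VIII. The proof reads Einstein's equations as a momentum method on an exponential loss, and analyzes that method in the dual.

## 1 Introduction

A positive cosmological constant makes expanding homogeneous universes isotropic (Wald, 1983). Inflation driven by a scalar field need not. If the scalar couples to a gauge field, that field can survive and keep the expansion anisotropic (Watanabe et al., 2009; Kanno et al., 2010).

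Yamamoto, Watanabe and Soda (2012) asked what replaces Wald's theorem when there are many gauge fields. Their *cosmic minimum-hair conjecture* says that the fields rearrange themselves to make the anisotropy as small as possible (see also Maleknejad et al., 2013, Section 4.4.2). For equal couplings they proved linear stability of an isotropic state and argued heuristically that it attracts generic solutions. For unequal couplings their evidence was numerical.

The conjecture is stated informally, and it cannot mean that anisotropy always decreases. Already with one gauge field, solutions leave an isotropic saddle for an anisotropic attractor (Kanno et al., 2010). We use the reading argued for in Section 4.1 of Yamamoto et al.: *the expansion settles down, and no other arrangement of the fields with the same energies has smaller anisotropic stress.*

Our tool comes from linear classification. Ji, Srebro and Telgarsky (2021) showed that adding momentum to normalized gradient descent on the exponential loss amounts to running Nesterov's method on the dual of the maximum-margin problem. The primal iterates diverge, and the dual optimum controls their direction. The homogeneous Einstein equations have the same form:
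$$
\frac{d}{dt}(\text{momentum})=(\text{positive weight})\times(\text{normalized gradient of a sum of exponentials}).
$$
There are two differences. The inner product is Lorentzian, and the space of spatial metrics is negatively curved, so the training examples rotate.

**Contributions.** We attach to each model a dual margin problem, whose solution gives a number $\bar\epsilon$.

- If $\bar\epsilon<1$, every expanding Bianchi I solution converges to the maximum-margin state. If $\bar\epsilon>1$, none accelerates forever. This holds in every spatial dimension $d\ge3$, with no smallness or diagonality assumption (Section 3).
- The limit has minimum hair (Section 4).
- For $d=3$ and potential slopes below $\sqrt{6/7}$, all expanding solutions of types I–VIII approach minimum-hair states, whatever the gauge couplings (Section 5).
- We decide when the model of Yamamoto et al. isotropizes. We also settle the case of subdominant potential terms left open by Shiu et al. (2023) (Section 6).

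Section 7 lists open problems, and the appendices contain the remaining proofs.

### 1.1 Related Work

Kitada and Maeda (1992) extended Wald's theorem to one exponential potential with uncoupled matter. Maleknejad and Sheikh-Jabbari (2012) bound the anisotropy during inflation but do not identify its limit. Hervik et al. (2011) treat one gauge field in axisymmetric models, and arXiv:2511.15081 studies power-law solutions with several. Normann et al. (2018) prove global results for one form field and a fluid.

For isotropic universes with a multi-exponential potential, Shiu et al. (2023) prove convergence under three hypotheses: independent exponents, no subdominant terms, and divergence of an integral along the unknown solution. Corollary 6.2 removes all three.

When the model has a suitable exact scaling symmetry, our Lyapunov function is of the type derived by Heinzle and Uggla (2010). Here a margin inequality replaces the symmetry.

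Section 3.2 adapts the instability theory of Kempf (1978), Kirwan (1984) and Ness (1984) to a Lorentzian norm. Its quantitative part follows the weight-margin idea of Bürgisser et al. (2019). That theory has been applied to first-order flows by Böhm and Lafuente (2018) and Hirai and Sakabe (2024). Sakabe (2026) develops the dual view of Nesterov's method for unbounded convex functions in Euclidean space. Negative curvature can destabilize second-order dynamics (Brown, 2018), and a main point below is that accelerated expansion rules this out for the space of metrics.

## 2 Notation

**The model.** Let $d\ge3$ and $8\pi G_{\rm Newton}=1$. The spatial metric is $g^\top g$ with $g(t)\in GL_d(\mathbb R)$, and the scalar fields are $\varphi(t)\in\mathbb R^m$. In a parallel frame, $\dot g=Kg$ with $K$ symmetric, and we put $\theta=\operatorname{tr}K$. Apart from scalar kinetic energy, the energy density is
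$$
\rho=\sum_{i=1}^n\rho_i,\qquad \rho_i=\tfrac{d-1}{2d}\,|\det g|^{-w_i}e^{\langle c_i,\varphi\rangle}|g\omega_i|^2 .
$$
Each *flux* $\omega_i\neq0$ is a constant tensor, possibly a scalar. Define $k_i$ by $\rho_i(ag,\varphi)=a^{-k_i}\rho_i(g,\varphi)$. We assume $k_i\ge0$, so no source grows under isotropic expansion.

Scalar fluxes describe exponential potentials ($w_i=0$) and comoving fluids with a linear equation of state. A Maxwell field with Lagrangian $-\frac14e^{\langle b,\varphi\rangle}F^2$ contributes an electric flux, which is a vector with $(w_i,c_i)=(2,-b)$. It also contributes a magnetic flux, which for $d=3$ is a vector with $(w_i,c_i)=(2,b)$. Higher form fields are similar.

The stress $S_i$ is the symmetric matrix satisfying $\frac{d}{ds}\big|_0\rho_i(e^{sA}g,\varphi)=-\rho_i\operatorname{tr}A-\operatorname{tr}(S_iA)$ for symmetric $A$. With $S=\sum_iS_i$, the field equations are
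$$
\begin{gathered}
\dot K+\theta K=S-\tfrac{\operatorname{tr}S-\rho}{d-1}I,\qquad \ddot\varphi+\theta\dot\varphi=-\nabla_\varphi\rho,\\
\theta^2-\operatorname{tr}K^2-|\dot\varphi|^2=2\rho .
\end{gathered}\tag{2.1}
$$
We will not need the momentum constraint. A solution is *expanding* if $\theta(0)>0$. By absorbing constants into the fluxes, we take $g(0)=I$ and $\varphi(0)=0$.

**The inner product.** For $X=(A,x)\in\mathrm{Sym}_d\times\mathbb R^m$, let $X_0=\operatorname{tr}A$ and $X^\circ=(A^\circ,x)$, where $A^\circ$ is the traceless part. Set
$$
|X^\circ|^2=\tfrac d{d-1}\big(\operatorname{tr}(A^{\circ}A^\circ)+|x|^2\big),\qquad [X,Y]=X_0Y_0-\langle X^\circ,Y^\circ\rangle ,
$$
and $|X|^2=X_0^2+|X^\circ|^2$. Call $X$ *causal* if $X_0\ge|X^\circ|$, and *timelike* if the inequality is strict.

**The potential.** The pair $(g,\varphi)$ acts linearly on $\omega=(\omega_i)_i$ by
$$
(g,\varphi)\cdot\omega=\big(|\det g|^{1-w_i/2}e^{\langle c_i,\varphi\rangle/2}g\omega_i\big)_i .
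$$
Let $\psi(g,\varphi)=\ln|(g,\varphi)\cdot\omega|$ and $e^X=(e^A,x)$. For $y\neq0$, define the *normalized gradient* $G(y)$ by $[G(y),X]=\frac d{ds}\big|_0\ln|e^{sX}\cdot y|$.

Each standard basis tensor $e_\alpha$ has a diagonal *weight* $z_\alpha$, with $e^X\cdot e_\alpha=e^{[z_\alpha,X]}e_\alpha$ for diagonal $X$. The weights play the role of training examples. The diagonal part of $G$ is
$$
\operatorname{diag}G(y)=\sum_\alpha q_\alpha z_\alpha,\qquad q_\alpha=y_\alpha^2/|y|^2 .\tag{2.2}
$$
A weight of source $i$ has $(z_\alpha)_0=1-k_i/(2d)$, so $G_0\le1$.

**The margin.** Let $\mathcal Z(g)$ be the convex hull of $\{z_\alpha:(g\cdot\omega)_\alpha\ne0\}$. Only finitely many such polytopes occur. Define
$$
\bar\gamma=\min_{g\in GL_d}\ \max\Big\{\sqrt{[z,z]}:\ z\in\mathcal Z(g)\text{ causal}\Big\},
$$
with $\max\emptyset=0$, and fix any minimizing $g$.

- If $\bar\gamma>0$, let $\bar z$ be the maximizer, and put $\bar v=\bar z/\bar z_0$ and $\bar\delta=[\bar z,\bar v]$.
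- If $\bar\gamma=0$, put $\bar z=0$ and $\bar\delta=0$. Separating $\mathcal Z(g)$ from the timelike cone gives a diagonal causal $\bar v$ with $\bar v_0=1$ and $[z,\bar v]\le0$ on $\mathcal Z(g)$.

In both cases $[z,\bar v]\le\bar\delta$ on $\mathcal Z(g)$; in the first, this is the optimality condition. When $\bar\gamma>0$, the reverse Cauchy–Schwarz inequality gives
$$
z\text{ causal},\ [z,\bar v]\le\bar\delta\quad\Longrightarrow\quad [z,z]\le\bar\gamma^2,\text{ with equality only for }z=\bar z.\tag{2.3}
$$
We permute the axes so that the diagonal entries of $\bar v$ satisfy $\bar\beta_1\le\dots\le\bar\beta_d$. Finally, $\bar\epsilon=d(1-\bar\delta)$.

## 3 Analysis of Bianchi I

Let $W=(K,\dot\varphi)$, $v=W/\theta$ and $\epsilon=-d\,\dot\theta/\theta^2$. The mean scale factor accelerates exactly when $\epsilon<1$.

**Theorem 3.1.** *Every expanding solution of (2.1) exists for all $t\ge0$ and has the following properties.*

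1. *If $\bar\epsilon<1$, then in a suitable time-dependent orthonormal frame, $v\to\bar v$ and $G\to\bar z$. In particular $\epsilon\to\bar\epsilon$, and both $\dot\varphi/\theta$ and the eigenvalues of $K/\theta$ converge.*
2. *If $\epsilon\le\epsilon_0$ at all late times, where $0<\epsilon_0\le1$, then $\bar\epsilon\le\epsilon_0$.*

Thus, if one solution has $\limsup\epsilon<1$, all expanding solutions with the same fluxes have the same limit. This section proves part 1. Part 2 uses the same inequalities and is proved in Appendix B.

### 3.1 Motivation from the Momentum Method

Pairing the right sides of the evolution equations with $X=(A,x)$ gives
$$
\tfrac d{d-1}\big(\rho\operatorname{tr}A-\operatorname{tr}(SA)+\langle\nabla_\varphi\rho,x\rangle\big)=\tfrac{2d}{d-1}\rho\,[G,X].
$$
The constraint reads $[W,W]=\frac{2d}{d-1}\rho$. Hence $\dot W+\theta W=[W,W]G$.

Let $P=(\det g)W$, and let primes denote derivatives in $\tau=\ln\det g$. Then
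$$
P'=P_0[v,v]\,G,\qquad [P,P]=e^{2\psi},\qquad \delta:=\frac{P_0'}{P_0}=[v,v]G_0=1-\frac\epsilon d .\tag{3.1}
$$
If $y$ is the unit vector along $(g,\varphi)\cdot\omega$ and $v\cdot y$ is the infinitesimal action, then
$$
v'=[v,v](G-G_0v),\qquad y'=v\cdot y-[G,v]\,y .\tag{3.2}
$$
This is a smooth flow on the compact set $\{v_0=1,\ |v^\circ|\le1,\ |y|=1\}$.

The function $\delta$ is bounded and at most $1$, and $\dot\theta=-(1-\delta)\theta^2$. So $\theta$ is nonincreasing and $1/\theta$ grows at most linearly. Since $|W^\circ|<\theta$, the solution is global and $\tau\to\infty$.

To see the dual method, suppose all fluxes are scalars. Then $\psi$ is a log-sum-exp and $G=Z^\top q$, where $Z$ has rows $z_\alpha$. If $P(0)$ is a positive combination of weights, (3.1) says that $P$ is proportional to $Z^\top\mu$ for a running average $\mu$ of $q$. Meanwhile
$$
q_\alpha'=2q_\alpha\,[z_\alpha-Z^\top q,\ v],\qquad v\propto Z^\top\mu .
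$$
This is entropic mirror ascent on $[Z^\top q,Z^\top q]$, with the gradient taken at the average $\mu$. It is the dual scheme of Ji et al., in the continuous-time form of Krichene et al. (2015).

The standard analysis of that scheme adds a velocity error to $\mathrm{KL}(\bar q\|q)$, where $Z^\top\bar q=\bar z$. At position $e^X$, this divergence is $2(\psi-[\bar z,X])$ plus a constant. We now find its substitute for general fluxes.

### 3.2 Primal and Dual Bounds

Group equal $\bar\beta_j$ into blocks, and let $\mathcal P$ be the group of invertible block upper triangular matrices. The first lemma says that the margin inequality survives triangular changes of frame.

**Lemma 3.2.** *After an orthogonal change of the initial frame, every $U\in\mathcal P$ satisfies $[z,\bar v]\le\bar\delta$ for all $z\in\mathcal Z(U)$. If $\bar\gamma>0$, then also $\bar z\in\mathcal Z(U)$.*

We call this initial frame *optimal* and use it from now on. The second lemma replaces nonnegativity of the KL divergence.

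**Lemma 3.3.** *Let $\bar\gamma>0$. There is $M\in(0,1]$ such that, for all $\varphi$ and all upper triangular $U$ with diagonal $(e^{\beta_j})_j$,*
$$
\psi(U,\varphi)-[\bar z,(\operatorname{diag}\beta,\varphi)]\ \ge\ \ln|\omega|+\tfrac12\ln M .
$$
*One can take $M\ge1-C_0|G(\omega)-\bar z|$, where $C_0$ depends only on the weights.*

Both lemmas are proved in Appendix A.

### 3.3 Convergence Analysis

Factor $g=QU$, with $Q$ orthogonal and $U$ upper triangular with diagonal $(e^{\beta_j})_j$. Put
$$
\tilde A=Q^\top KQ/\theta,\qquad \tilde v=(\tilde A,\varphi'),\qquad \tilde G=G((U,\varphi)\cdot\omega),
$$
and
$$
T=[\bar v,(\operatorname{diag}\beta,\varphi)],\qquad \eta=[\tilde v,\bar v],\qquad \Delta=\bar\delta-[\tilde G,\bar v].
$$
Lemma 3.2 and (2.2) give $\Delta\ge0$.

Let $r=|\bar v^\circ|$. Let $p$ be the component of $\tilde v^\circ$ along $\bar v^\circ$ (zero if $r=0$), and let $u$ be the norm of the remainder. Then $\eta=1-pr\in(0,2)$ and $[v,v]=1-p^2-u^2$. The spread $\bar\kappa=\bar\beta_d-\bar\beta_1$ satisfies
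$$
\bar\kappa\le\sqrt{2(d-1)/d}\;r .\tag{3.3}
$$

**Lemma 3.4.** *We have $T'=\eta$ and*
$$
\big(\ln(P_0\eta)\big)'\le\frac{[v,v](\bar\delta-\Delta)+\bar\kappa u^2}{\eta}.
$$

*Proof.* The matrix $\Xi=Q^\top Q'$ is skew, and $\tilde A=\Xi+U'U^{-1}$. Hence $\beta_j'=\tilde A_{jj}$, which gives $T'=\eta$. Also $\Xi_{lj}=\tilde A_{lj}$ for $l>j$. By (3.2),
$$
\tilde v'=[v,v]\tilde G-\delta\tilde v+(\tilde A\Xi-\Xi\tilde A,\,0).\tag{3.4}
$$
Pairing the last term with $\bar v$ gives
$$
\tfrac{2d}{d-1}\sum_{j<l}(\bar\beta_l-\bar\beta_j)\tilde A_{jl}^2\le\bar\kappa u^2 .
$$
Therefore $\eta'+\delta\eta\le[v,v](\bar\delta-\Delta)+\bar\kappa u^2$. ∎

The term $\bar\kappa u^2$ is the entire effect of the curvature of the space of metrics. For $\bar\gamma>0$, define
$$
\mathcal L=\ln(P_0\eta)-\bar z_0T=(\psi-\bar z_0T)+\ln\frac{\eta}{\sqrt{[v,v]}} .\tag{3.5}
$$
The first term on the right is bounded below by Lemma 3.3. The second is at least $\frac12\ln[\bar v,\bar v]$ by reverse Cauchy–Schwarz. Thus
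$$
\mathcal L(0)-\inf\mathcal L\le D:=-\tfrac12\ln M+\ln\frac{[v(0),\bar v]}{\sqrt{[v(0),v(0)]\,[\bar v,\bar v]}} .\tag{3.6}
$$

**Proposition 3.5.** *If $\bar\kappa<\bar\delta$, then $(\tilde v,\tilde G)\to(\bar v,\bar z)$. Moreover, consider a sequence of solutions, with possibly different fluxes but the same $\bar z$. If their initial values of $(\tilde v,\tilde G)$ tend to $(\bar v,\bar z)$, then this convergence holds uniformly in $\tau\ge0$.*

*Proof.* Since $\bar\delta>0$, we have $\bar\gamma>0$, $r<1$ and $\bar\delta=\bar z_0(1-r^2)$. Lemma 3.4 and the identity
$$
\eta^2-[v,v](1-r^2)=(p-r)^2+(1-r^2)u^2
$$
give
$$
\eta\mathcal L'\le-[v,v]\Delta-\bar z_0(p-r)^2-(\bar\delta-\bar\kappa)u^2 .
$$
Using $\bar z_0\ge\bar\delta$, $\eta<2$ and (3.6),
$$
\int_0^\infty\Big([v,v]\Delta+(\bar\delta-\bar\kappa)|\tilde v-\bar v|^2\Big)d\tau\le2D.\tag{3.7}
$$
The integrand is nonnegative. By (3.2) and (3.4), the first two derivatives of $\tilde v$ and $\tilde G$ are bounded by constants depending only on the model. So the integrand tends to zero. Hence $\tilde v\to\bar v$, and then $\Delta\to0$ because $[\bar v,\bar v]>0$.

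As $\tilde v''$ is bounded, $\tilde v'\to0$. Also $\Xi\to0$, because $\bar v$ is diagonal. Now (3.4) gives $\tilde G-G_0\bar v\to0$. Pairing with $\bar v$ gives $G_0\to\bar z_0$, so $\tilde G\to\bar z$.

For the second claim, Lemma 3.3 gives $D\to0$ along the sequence. The integrands in (3.7) are uniformly Lipschitz, so they tend to zero uniformly in $\tau$. Each later step of the argument is then uniform too. ∎

*Proof of Theorem 3.1, part 1.* If $\bar\epsilon<1$, then $1-r^2\ge\bar\delta>1-1/d$. By (3.3) and $d\ge3$,
$$
\bar\kappa<\frac{\sqrt{2(d-1)}}d\le\frac{d-1}d<\bar\delta .
$$
Proposition 3.5 applies, and $\delta\to[\bar v,\bar v]\bar z_0=\bar\delta$. ∎

## 4 Analysis of the Hair

Let $f_i=\rho_i/\rho$ be the energy share of source $i$, and let $\pi_i(g)=S_i^\circ/\rho_i$ be its anisotropic stress per unit energy. The definitions give
$$
G_0=1-\tfrac1{2d}\sum_if_ik_i,\qquad G^\circ=\tfrac{d-1}{2d}\Big(\sum_if_i\pi_i,\ -\sum_if_ic_i\Big).\tag{4.1}
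$$
If $\bar\epsilon<1$, then $\sum_if_i\pi_i$ converges in the rotated frame to a diagonal matrix $\bar\pi$. The limiting shear $K^\circ/\theta$ is $\frac{d-1}{2d\bar z_0}\bar\pi$.

For a vector flux with direction $n_i=g\omega_i/|g\omega_i|$, we have $\pi_i=-2(n_in_i^\top)^\circ$.

**Theorem 4.1 (minimum hair).** *Let $\bar\epsilon<1$, and let $f$ be any limit point of the energy shares of an expanding solution.*

1. *Let $\hat f$ be any probability vector with $\sum_i\hat f_i(k_i,c_i)=\sum_if_i(k_i,c_i)$, for example $\hat f=f$. Then for every $g\in GL_d$,*
$$\|\bar\pi\|_F\le\Big\|\sum_i\hat f_i\pi_i(g)\Big\|_F .$$
2. *Suppose all fluxes are scalars or vectors, and any $d$ or fewer of the vectors are linearly independent. Then for all unit vectors $m_i$, the limiting spectrum of $\sum_if_in_in_i^\top$ is majorized by the spectrum of $\sum_if_im_im_i^\top$. Both sums run over the vector sources.*

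Part 2 says that no reorientation of the fields lowers any convex, rotation-invariant measure of the anisotropic stress. For the Frobenius norm, such static minimizers are described by Casazza et al. (2006). The theorem says that the dynamics finds one.

*Proof.* For part 1, rotation invariance lets us take $g$ upper triangular. Put $\hat G=\sum_i\hat f_iG(g\cdot\omega_i)$. Lemma 3.2 gives $[\hat G,\bar z]\le[\bar z,\bar z]$. By (4.1), $\hat G$ and $\bar z$ have the same trace and the same scalar part. So $\hat\pi=\sum_i\hat f_i\pi_i(g)$ satisfies $\operatorname{tr}(\hat\pi\bar\pi)\ge\|\bar\pi\|_F^2$, and Cauchy–Schwarz finishes the proof.

For part 2, pass to a sequence of times along which the shares tend to $f$ and the rotated directions tend to unit vectors $n_i$. By (4.1), $F=\sum_if_in_in_i^\top$ is diagonal with nonincreasing entries. Moreover, $F_{jj}>F_{j+1,j+1}$ exactly when $\bar\beta_j<\bar\beta_{j+1}$. Fix such a $j$.

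Let $\mathcal I$ contain those $i$ for which $f_i>0$ and $n_i$ has a nonzero coordinate $l\le j$. Since $\Delta\to0$, the weight of that coordinate satisfies $[z,\bar v]=\bar\delta$. The weight of the same source along an axis $l'>j$ then has
$$
[z,\bar v]=\bar\delta+\bar\beta_{l'}-\bar\beta_l>\bar\delta .
$$
By Lemma 3.2, $\omega_i$ lies in the span of the first $j$ axes. Independence gives $|\mathcal I|\le j$.

Now $F_{11}+\dots+F_{jj}\le\sum_{i\in\mathcal I}f_i$. The right side is at most the sum of the top $j$ eigenvalues of $\sum_if_im_im_i^\top$, as one sees by taking the trace over a $j$-dimensional space containing $\{m_i:i\in\mathcal I\}$.

The partial sums agree at $0$ and $d$. Between consecutive indices already treated, those of $F$ are affine and those of the competitor are concave. So the inequality holds for every $j$. ∎

## 5 Other Bianchi Types

Let $d=3$, and consider left-invariant solutions on a Lie group of Bianchi type I–VIII. All left-invariant metrics on these groups have scalar curvature $R\le0$. Take any number of Maxwell fields with Lagrangians $-\frac14e^{\langle b_j,\varphi\rangle}F_j^2$, and a potential $V=\sum_iV_ie^{\langle c_i,\varphi\rangle}$ with $V_i>0$.

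The fluxes are no longer constant. We still define $v=W/\theta$, and we let $y$ be the unit vector formed from the field amplitudes in a parallel orthonormal frame.

**Theorem 5.1.** *Suppose $|c_i|^2<6/7$ for every potential term. For arbitrary $b_j$, every expanding solution exists for all $t\ge0$, and:*

1. *The spatial curvature divided by $\theta^2$ tends to zero.*
2. *The quantities $\epsilon$ and $\dot\varphi/\theta$ and the eigenvalues of $K/\theta$ converge.*
3. *Every limit point of $(v,y)$ is a rest point of (3.2) with $\bar\epsilon<1$. It therefore has minimum hair, in the sense of Theorem 4.1, for its own fluxes $\omega=y$.*

The proof, in Appendix C, first shows that the curvature decays. It then uses the uniform part of Proposition 3.5 to exclude endless travel between rest points.

## 6 Applications: Vector Hair and Multi-Exponential Potentials

### 6.1 The Model of Yamamoto, Watanabe and Soda

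Take $d=3$ and one scalar field with $V=V_0e^{\lambda\varphi}$, where $\lambda>0$. Take $N$ electric fields with couplings $b_1\ge\dots\ge b_N>0$, and let $\ell=\min(N,3)$.

**Corollary 6.1.** *Assume that $\omega_1,\dots,\omega_\ell$ are linearly independent. Assume also that either $\lambda^2<2$, or $N\ge3$ and $b_1+b_2+b_3>3\lambda$. Then $\bar\epsilon<1$, and the limit $\bar v$ of every expanding Bianchi I solution depends only on $\lambda,b_1,\dots,b_\ell$. It is isotropic if and only if*
$$
\lambda(\lambda+b_1)\le4,\qquad\text{or}\qquad N\ge3\ \text{ and }\ b_1=b_2=b_3 .
$$

This covers both simulations of Yamamoto et al., which use $\lambda=2$ with couplings $(5,5,5)$ and $(5.2,5,4.8)$.

*Proof.* Let $z^V$ be the weight of the potential, and $z^{ij}$ that of field $i$ along axis $j$. For $v=(\operatorname{diag}\beta,-s)$ with $\sum_j\beta_j=1$,
$$
[z^V,v]=1-\lambda s/2,\qquad [z^{ij},v]=\beta_j+b_is/2 .
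$$
Let $\mathcal H$ be the convex hull of $z^V,z^{11},\dots,z^{\ell\ell}$. It contains a timelike point. If $\lambda^2<2$, take $z^V$. If $N\ge3$, mix $z^V$ with the average of the $z^{jj}$ so that the scalar parts cancel.

Define $\bar z$, $\bar\delta$ and $\bar v=(\operatorname{diag}\beta,-s)$ by maximizing over $\mathcal H$. Let $f_j$ be the coefficient of $z^{jj}$ in $\bar z$, with $f_j=0$ for $j>\ell$. Then $\beta_i-\beta_j$ is a positive multiple of $f_j-f_i$. Optimality gives
$$
1-\lambda s/2\le\bar\delta,\qquad \beta_j+b_js/2\le\bar\delta\quad(j\le\ell),\tag{6.1}
$$
with equality in the latter when $f_j>0$. Here $s>0$. Otherwise $\bar\delta=1$, which forces $\bar z=z^V$ and hence $s=\lambda/3$.

If $i<j$ and $\beta_i>\beta_j$, then $f_j>0$, and (6.1) fails for $i$. So $\beta$ is nondecreasing. It follows that $[z^{ij},\bar v]\le\bar\delta$ for all $i>3$ and all $j$. Thus $\bar z$ is the maximizer in a frame whose first $\ell$ axes are $\omega_1,\dots,\omega_\ell$.

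In any other frame, these $\ell$ independent vectors have nonzero coordinates in distinct rows. So $\mathcal Z(g)$ contains a permuted copy of $\mathcal H$, and our frame is minimizing.

If $\lambda^2<2$, then $\bar\delta\ge\bar\gamma^2\ge[z^V,z^V]=1-\lambda^2/6>2/3$. If $N\ge3$, summing (6.1) over $j$ and eliminating $s$ gives
$$
\bar\epsilon\le\frac{6\lambda}{3\lambda+b_1+b_2+b_3}.
$$
Under either hypothesis, $\bar\epsilon<1$.

Isotropy means $f_1=f_2=f_3$. They all vanish exactly when $z^V$ satisfies (6.1), that is, when $\lambda(\lambda+b_1)\le4$. If they are equal and positive, equality in (6.1) gives $b_1=b_2=b_3$. Conversely, equal couplings give isotropy by symmetry and the uniqueness in (2.3). ∎

### 6.2 Isotropic Sources

Without anisotropic stress, acceleration is not needed.

**Corollary 6.2.** *If all fluxes are scalars and $0\le k_i\le2d$, then $\epsilon\to\bar\epsilon$ for every expanding solution of (2.1). In particular, for any potential $V=\sum_iV_ie^{\langle c_i,\varphi\rangle}$ with $V_i>0$ and no other source,*
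$$
\epsilon\to\min\Big\{d,\ \tfrac{d-1}4\operatorname{dist}\big(0,\operatorname{conv}\{c_i\}\big)^2\Big\}.
$$

*Proof.* No weight has a traceless matrix part, so we may choose $\bar v$ with $\bar\kappa=0$. If $\bar\gamma>0$, apply Proposition 3.5.

If $\bar\gamma=0$, Lemma 3.4 and $0\le\delta\le[v,v]\le2\eta$ give $\eta'\le-\delta\eta\le-\delta^2/2$. So $\delta$ is square integrable and Lipschitz, and it tends to $0$.

For a pure potential, the weights have $z_0=1$, and a convex combination with exponent $c$ has $[z,z]=1-\frac{d-1}{4d}|c|^2$. This gives the formula. ∎

## 7 Concluding Remarks and Open Problems

The state selected by inflation is the implicit bias of a momentum method, and minimum hair is its dual optimality condition. Three questions remain.

First, Theorem 5.1 does not say which of the finitely many possible limits a curved solution selects. Is it generically the one for fluxes in general position, and can $6/7$ be raised to $2$?

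Second, when $\bar\kappa\ge\bar\delta$, the dissipation in Proposition 3.5 no longer dominates the rotation term. We do not describe these non-inflating solutions.

Third, everything here is homogeneous and abelian. We do not know whether a margin principle holds for Yang–Mills fields or with large spatial gradients.

## A Margins in a Moving Frame

Let $\mathcal V$ be the span of the $e_\alpha$ with $[z_\alpha,\bar v]\le\bar\delta$. Let $\Pi$ be the orthogonal projection onto the span of those with equality.

*Proof of Lemma 3.2.* A tensor $y$ lies in $\mathcal V$ exactly when $e^{-s\bar\delta}e^{s\bar v}\cdot y$ converges as $s\to\infty$, and the limit is then $\Pi y$.

For $U\in\mathcal P$, the conjugate $e^{s\bar v}Ue^{-s\bar v}$ has entries $e^{s(\bar\beta_j-\bar\beta_l)}U_{jl}$. It therefore tends to the block diagonal part $U_{\rm b}$ of $U$. Hence $U$ preserves $\mathcal V$, and
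$$
\Pi(U\cdot y)=U_{\rm b}\cdot\Pi y=\Pi(U_{\rm b}\cdot y)\qquad(y\in\mathcal V).\tag{A.1}
$$
The minimizing $g$ has $g\cdot\omega\in\mathcal V$. Write $g=UO$ with $U$ upper triangular and $O$ orthogonal, and replace $\omega$ by $O\cdot\omega\in\mathcal V$. This proves the first claim.

If $\bar\gamma>0$, then by minimality each $\mathcal Z(U)$ contains a causal $z$ with $[z,z]\ge\bar\gamma^2$. By (2.3), $z=\bar z$. ∎

*Proof of Lemma 3.3.* For a block diagonal orthogonal matrix $O$, let $q(O)$ be the distribution (2.2) of $O\cdot\omega$. Define
$$
M(O)=\max\Big\{\sum_\alpha\nu_\alpha:\ 0\le\nu\le q(O),\ \sum_\alpha\nu_\alpha(z_\alpha-\bar z)=0\Big\}.
$$
Lemma 3.2 gives $M(O)>0$. It also shows that every feasible $\nu$ is supported on weights with $[z_\alpha,\bar v]=\bar\delta$. If $\nu$ is feasible for $O$, then $\nu/2$ is feasible near $O$. By compactness, $M:=\inf_OM(O)>0$.

Take a blockwise singular value decomposition $U_{\rm b}=O_1e^{\operatorname{diag}\sigma}O$, and put $X=(\operatorname{diag}\sigma,\varphi)$. The vectors $\sigma$ and $\beta$ have equal sums on each block, so $[\bar z,X]=[\bar z,(\operatorname{diag}\beta,\varphi)]$. Let $\nu$ attain $M(O)$. By (A.1) and Jensen's inequality,
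$$
|(U,\varphi)\cdot\omega|^2\ \ge\ |\Pi(e^X\cdot O\cdot\omega)|^2\ \ge\ |\omega|^2\sum_\alpha\nu_\alpha e^{2[z_\alpha,X]}\ \ge\ |\omega|^2Me^{2[\bar z,X]} .
$$
This is the first claim.

For the second, the convex hull of the weights in the support of $q(O)-\nu$ misses $\bar z$, since otherwise $\nu$ could be increased. There are finitely many sets of weights and finitely many possible $\bar z$. So this hull has distance at least some $1/C_0$ from $\bar z$, and
$$
\frac{1-M(O)}{C_0}\le\Big|\sum_\alpha(q_\alpha-\nu_\alpha)(z_\alpha-\bar z)\Big|=|\operatorname{diag}G(O\cdot\omega)-\bar z|\le|G(\omega)-\bar z| .
$$
The last step uses that conjugation by $O$ fixes $\bar z$. ∎

## B Omitted Proofs from Section 3

*Proof of Theorem 3.1, part 2.* Put $\zeta=\epsilon_0/d\le1/d$ and $\delta_0=1-\zeta$. Suppose that $\delta\ge\delta_0$ at all late times but $\bar\delta<\delta_0$. By Proposition 3.5, we must have $\bar\kappa\ge\bar\delta$.

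Since $G_0\le1$, we have $p^2+u^2\le\zeta$ at late times. In particular, $\ln\eta$ is bounded. Lemma 3.4 with $u^2\le\zeta-p^2$ gives
$$
\big(\ln(P_0\eta)\big)'\le J(p):=\frac{\delta_0\bar\delta+\bar\kappa(\zeta-p^2)}{1-pr},\qquad (\ln\eta)'\le J(p)-\delta_0 .\tag{B.1}
$$

**Case $\bar\gamma=0$.** Here $\bar\delta=0$, $r\le1$ and $\bar\kappa\le\sqrt2$. Since $\frac13-p^2\le\frac25(1-|p|)$, we get $J\le\frac{2\sqrt2}5<\frac23\le\delta_0$. Then $\ln\eta\to-\infty$, a contradiction.

**Case $\bar\gamma>0$.** Here $r>0$, since $\bar\kappa\ge\bar\delta>0$. We claim that
$$
J(p)<\max\{\delta_0,\ \bar z_0\eta\}\qquad\text{for all }|p|\le\sqrt\zeta,\text{ where }\eta=1-pr.\tag{B.2}
$$
Suppose instead that $J\ge\delta_0$ and $J\ge\bar z_0\eta$ for some such $p$. Then
$$
J\eta=\delta_0\bar z_0(1-r^2)+\bar\kappa(\zeta-p^2)\le\frac J\eta\,\delta_0(1-r^2)+\frac J{\delta_0}\,\bar\kappa(\zeta-p^2).
$$
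Multiply by $\eta/J$. Use $\eta^2=(p-r)^2+(1-p^2)(1-r^2)$, and use $\bar\kappa/\delta_0\le\sqrt d\,r\le r/\sqrt\zeta$, which follows from (3.3). The result is
$$
(p-r)^2+(\zeta-p^2)\big(1-r^2-\eta r/\sqrt\zeta\big)\le0 .
$$
Write $p=(1-s)\sqrt\zeta$ and $r=a\sqrt\zeta$, with $0\le s\le2$ and $a>0$. The left side divided by $\zeta$ equals
$$
\Big(1-\big(1-\tfrac{s^2}2\big)a\Big)^2+a^2s^2(2-s)\Big(\tfrac{2+s}4-\zeta\Big).
$$
Both terms are nonnegative, and they vanish together only at $s=0$, $a=1$. There $p=r=\sqrt\zeta$ and $J=\bar\delta<\delta_0$, a contradiction. This proves (B.2).

Since $r>0$, the value of $\ln\eta$ determines $p$. For $\Gamma>0$, choose a $C^1$ function $\chi$ with $\chi'(\ln\eta)=\Gamma(\delta_0-J(p))_+$. By (B.1),
$$
\big(\mathcal L+\chi(\ln\eta)\big)'\le J-\bar z_0\eta-\Gamma(\delta_0-J)_+^2 .
$$
By (B.2) and compactness, for large $\Gamma$ the right side is at most a negative constant on $|p|\le\sqrt\zeta$. But $\chi(\ln\eta)$ is bounded, and $\mathcal L$ is bounded below by (3.6). This is a contradiction. ∎

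## C Omitted Proofs from Section 5

We use the following result (Benaïm, 1999, Proposition 5.3 and Theorem 5.7). Let $\mathcal F$ be a flow on a compact metric space. Let $\xi$ be a continuous curve such that, for every $s_0>0$,
$$
\sup_{0\le s\le s_0}\operatorname{dist}\big(\xi(\tau+s),\mathcal F_s\xi(\tau)\big)\to0\qquad(\tau\to\infty).
$$
Then the limit set of $\xi$ is compact, connected and invariant, and the flow restricted to it has no proper attractor. In particular, it has no proper nonempty compact invariant subset that is asymptotically stable within it.

*Proof of Theorem 5.1.*

**Step 1: the equations.** Let $C$ be the structure constants in a parallel orthonormal frame. They evolve by the action of $K$ on $(1,2)$-tensors. The standard orthonormal-frame equations differ from the flat ones in three ways:

- The right side of the equation for $K$ gains $-\mathrm{Ric}$, which is $O(|C|^2)$.
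- The right side of the constraint gains $-R$.
- Maxwell's equations gain curl terms, bounded by a constant times $|C|$ times the field amplitudes.

Let $\rho_F$ be the Maxwell energy, and put
$$
\Omega_V=3V/\theta^2,\qquad \Omega_F=3\rho_F/\theta^2,\qquad \Omega_R=-3R/(2\theta^2).
$$
Let $\Sigma$ and $\Phi$ be the norms of the matrix and scalar parts of $v^\circ$. With $\delta=1-\epsilon/3$, the constraint and the trace of the evolution equation give
$$
1=\Sigma^2+\Phi^2+\Omega_V+\Omega_F+\Omega_R,\qquad \delta=\Omega_V+\tfrac13\Omega_F+\tfrac23\Omega_R .
$$
So $\theta$ is positive and nonincreasing, and it bounds $K$, $\dot\varphi$ and the field amplitudes. As in Section 3.1, the solution is global and $\tau\to\infty$.

**Step 2: decay of curvature.** Put $\mu=\max_i|c_i|/\sqrt6$, so that $\mu^2<1/7$, and put $L=\frac12\ln\Omega_V\le0$. Then $|(\ln\sqrt V)'|\le\mu\Phi$, so $L'\ge1-\delta-\mu\Phi$. This gives both
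$$
L'\ge\Sigma^2+\Phi^2-\mu\Phi\tag{C.1}
$$
and
$$
L'\ge\tfrac13(1-\Omega_V)+\tfrac23\Phi^2-\mu\Phi\ge\tfrac13(1-\Omega_V)-\tfrac38\mu^2 .
$$
The latter implies $\limsup(1-\Omega_V)\le\frac98\mu^2$. Since $\epsilon\le3(1-\Omega_V)$, we get $\limsup\epsilon<\frac12$.

The eigenvalues $a_j$ of $K/\theta$ sum to $1$ and satisfy $|a_j-\frac13|\le\frac23\Sigma$. Thus $a_i-a_j-a_l\le-\frac13+\frac43\Sigma$ whenever $j\ne l$, and this bounds $(\ln|C|)'$. If $C\neq0$, (C.1) then gives
$$
\Big(\ln\frac{|C|}{\sqrt V}-\tfrac{11}3L\Big)'\le-\tfrac13+\tfrac43\Sigma-\tfrac{11}3\Sigma^2+\tfrac{14}3\mu\Phi-\tfrac{11}3\Phi^2\le-\tfrac7{33}(1-7\mu^2).
$$
Since $L\le0$ and $\theta^2\ge3V$, the ratio $|C|/\theta$ decays exponentially in $\tau$. This proves part 1.

It follows that $(v,y)$ solves (3.2) up to an error tending to zero. By Grönwall's inequality, the quoted result applies to its limit set $\Lambda$.

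**Step 3: the limit set.** On $\Lambda$ we have $\epsilon\le\frac12$, and so $|v^\circ|<1$. Each point $(v,y)\in\Lambda$ thus generates an expanding solution of (2.1) with fluxes $y$, after discarding zero fluxes. Theorem 3.1, part 2, gives $\bar\epsilon(y)\le\frac12$. Hence Proposition 3.5 applies to every orbit in $\Lambda$.

The function $\bar\gamma(y)$ takes finitely many values. Let $\gamma_*$ be its maximum on $\Lambda$, and set
$$
\mathcal A=\{(v,y)\in\Lambda:\ G=G_0v,\ [G,G]=\gamma_*^2\}.
$$
This set is compact. By Proposition 3.5, it attracts every point of $\Lambda$ with $\bar\gamma(y)=\gamma_*$, so it is nonempty.

Let $(v_n,y_n)\in\Lambda$ approach $\mathcal A$. For large $n$, the vector $G(y_n)$ is timelike. In the optimal frame for $y_n$, Lemma 3.2 and (2.3) give
$$
\bar\gamma(y_n)^2\ge[G(y_n),G(y_n)]\to\gamma_*^2 .
$$
So $\bar\gamma(y_n)=\gamma_*$ eventually, and $\mathcal A$ attracts every point of a neighborhood in $\Lambda$.

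Pass to a subsequence with constant $\bar z$. In the optimal frames, the equality case of (2.3) and compactness give $G(y_n)\to\bar z$, and hence $v_n\to\bar v$. By the uniform part of Proposition 3.5, the forward orbits satisfy the equations defining $\mathcal A$ up to errors that vanish uniformly. Since $\Lambda$ is compact, these orbits stay uniformly close to $\mathcal A$. Thus $\mathcal A$ is asymptotically stable.

Applied to a constant sequence, the same argument gives $G=\bar z$ and $v=\bar v$ at each point of $\mathcal A$. There $\Delta=0$, so $y=\Pi y$ and $v\cdot y=\bar\delta y$. Hence $\mathcal A$ consists of rest points, and in particular it is invariant.

As $\Lambda$ has no proper attractor, $\Lambda=\mathcal A$. This proves part 3. Finally, $\epsilon$, the scalar part of $v$ and the ordered eigenvalues of its matrix part are continuous on the connected set $\Lambda$, and they take finitely many values there. They are therefore constant, which proves part 2. ∎
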